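# Explicit error constants for Neumann boundary control problems on isoradial fan meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic Neumann boundary control problem with box constraints and a square integrable desired state is discretized by linear finite elements in a polygon with reentrant corners. Without mesh grading the convergence order is known to drop. We ask how large the error actually is. The meshes are quasi-uniform, and near each reentrant corner they are uniform refinements of a fan of non-obtuse triangles with a common circumradius. For such meshes we determine the leading error terms of the optimal value and of the postprocessed control. The constant for the optimal value is a quotient of two values of the Gamma function times a power of the circumradius. It does not depend on the number or the shape of the triangles. For fans of congruent isosceles triangles we also obtain a formula for the energy correction parameter. With this parameter and an explicit postprocessing, the control converges with order 3/2 on the ungraded meshes.

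**Keywords:** Neumann boundary control, corner singularities, asymptotic error constants, isoradial meshes, energy correction, postprocessing

## 1 Introduction

The subject of this paper is the finite element error for the optimal control problem

$$J(\bar u)=\min_{u\in U_{ad}}J(u),\qquad J(u):=\frac12\|Su-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Sigma)},\tag{1.1}$$

in which $y=Su$ is the weak solution of

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Sigma:=\partial\Omega,\tag{1.2}$$

and $U_{ad}:=\{u\in L^2(\Sigma):u_a\le u\le u_b\}$. Here $\nu>0$, $u_a<u_b$ and $y_d\in L^2(\Omega)$. The domain $\Omega$ is a bounded Lipschitz polygon with reentrant corners $x^{(j)}$, $j\in\mathcal C\neq\emptyset$, of angles $\omega_j\in(\pi,2\pi)$. We set $\lambda_j:=\pi/\omega_j$ and $\lambda_0:=\min_j\lambda_j\in(1/2,1)$. The letter $\Gamma$ is reserved for the Gamma function.

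We treat the postprocessing approach of Meyer and Rösch [18] and the variational discretization of Hinze [11]. On quasi-uniform meshes, Mateos and Rösch [16] obtained essentially the order $1/2+\lambda_0$ for the control. Apel, Pfefferer and Rösch [1] raised the order to $3/2$ by grading the mesh. For Hölder continuous $y_d$ and stronger grading, the error is $O(h^2|\ln h|^{3/2})$, see [2, 19]. Pfefferer and Vexler [20] proved a bound with a smaller power of the logarithm on convex polyhedra with edge angles below $2\pi/3$.

These results are upper bounds with unspecified constants. In the experiment of [1] on the L-shaped domain, the errors on the finest ungraded meshes are close to $0.3\,h^{7/6}$. This raises a question: *what is this constant, and can the error that grading removes be calculated in advance?*

We answer it for meshes that arise, near the reentrant corners, by uniform refinement of non-obtuse triangles with a common circumradius. Suppose that the triangles near $x^{(j)}$ have circumradius $hR_j$. Let $v$ solve a Neumann problem with data in $L^2(\Omega)\times H^1(\Sigma)$, and let $k_j(v)$ be its singular coefficients. Then its Galerkin approximation satisfies

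$$\|v-v_h\|_{H^1(\Omega)}^2=\pi\sum_{j\in\mathcal C}\frac{\Gamma(1+\lambda_j)}{\Gamma(1-\lambda_j)}\Big(\frac{hR_j}{2}\Big)^{2\lambda_j}k_j(v)^2+O(h^{1+\lambda_0}).\tag{1.3}$$

The same constant governs the error in the optimal value. For the postprocessed control $\tilde u_h$, we find the limit of $h^{-1/2-\lambda_0}\|\bar u-\tilde u_h\|_{L^2(\Sigma)}$ without any assumption on the active set. For the corner data of the experiment in [1], the formula gives approximately $0.322$.

If the triangles at a corner are congruent and isosceles with apex at the corner, we also determine the factor $1-\gamma^*$ by which their Laplace stiffness matrices must be multiplied to cancel the leading energy defect. For three right triangles at the corner of the L-shaped domain,

$$\gamma^*=\frac{3\sqrt3}{16+6\sqrt3}.$$

Two further lines of work are relevant. In numerical analysis, Blum and Rannacher [3] derived error expansions in fractional powers of $h$ for use in extrapolation, where the values of the coefficients are not needed. Local changes of the stiffness matrix go back to Zenger and Gietl [23]. They were analyzed for finite elements by Egger, Rüde and Wohlmuth [9], combined with singular function postprocessing in [9, 12], and applied to Dirichlet control in [14]. Rüde, Waluga and Wohlmuth [21] characterize the correction parameter as a limit of roots of energy defect functions and compute it by nested Newton iterations. The idea of the correction belongs to these works. Our contribution to it is the formula for the parameter.

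Our main tool comes from discrete complex analysis on isoradial graphs, developed by Duffin [7], Mercat [17] and Kenyon [15]. Integrals of discrete exponentials give the discrete Green function [15, 4]. Dubédat [6] used such integrals with a fractional power to construct discrete holomorphic functions with monodromy in the plane, and this is the closest antecedent of Section 4. We adapt the device to a sector with natural boundary conditions. We then insert a weight whose poles are cancelled at every node except the corner, which produces the correction parameter. To our knowledge, neither (1.3) nor the formulas for the control error and for $\gamma^*$ have appeared before.

Section 2 contains the regularity results, and Section 3 states the main theorems. The discrete singular functions are constructed in Section 4 and used for the finite element analysis in Section 5. The main theorems are proved in Section 6 and transferred to the variational approach in Section 7. Section 8 compares them with the data of [1].

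The letter $c$ stands for positive constants independent of $h$, and $h$ is always sufficiently small.

## 2 Regularity results and first order optimality conditions

Let $(r_j,\varphi_j)$ be polar coordinates at $x^{(j)}$ in which $\Omega$ is locally given by $0<\varphi_j<\omega_j$. Choose $r_0>0$ such that the discs $\{r_j<3r_0\}$ are disjoint and meet $\Omega$ in sectors. Fix a smooth function $\eta$ with $0\le\eta\le1$ that equals one on $[0,1]$ and zero on $[2,\infty)$. We put

$$\eta_j:=\eta(r_j/r_0),\qquad s_j:=r_j^{\lambda_j}\cos\lambda_j\varphi_j,\qquad a(v,w):=\int_\Omega\nabla v\cdot\nabla w+vw .$$

The first part of the next lemma is contained in [10, Sections 1.5.2 and 4.4]. For the second part see [13] and [5, Theorem 2.1].

**Lemma 2.1.** *(i) Let $z\in L^2(\Omega)$ and $g\in H^1(\Sigma)$. The weak solution of $-\Delta v+v=z$, $\partial_nv=g$ has the form*

$$v=v_0+\sum_{j\in\mathcal C}k_j(v)\eta_js_j,\qquad \|v_0\|_{H^2(\Omega)}+\sum_{j\in\mathcal C}|k_j(v)|\le c[v],\tag{2.1}$$

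*where $[v]:=\|z\|_{L^2(\Omega)}+\|g\|_{H^1(\Sigma)}$.*

*(ii) For $g\in L^2(\Sigma)$ we have $\|Sg\|_{H^{3/2}(\Omega)}\le c\|g\|_{L^2(\Sigma)}$.*

Write $Pz$ for the solution in (i) with $g=0$. Then $S^*z=(Pz)|_\Sigma$. Since $\lambda_0>1/2$, the operator $S^*$ is bounded from $L^2(\Omega)$ to $H^1(\Sigma)$, and hence to $L^\infty(\Sigma)$. By duality,

$$\|Su\|_{L^2(\Omega)}\le c\|u\|_{L^1(\Sigma)}.\tag{2.2}$$

Problem (1.1) has a unique solution $\bar u$. With $\bar y:=S\bar u$ and $\bar p:=P(\bar y-y_d)$, it is characterized by

$$(\bar p+\nu\bar u,u-\bar u)_{L^2(\Sigma)}\ge0\qquad\forall u\in U_{ad},\tag{2.3}$$

or equivalently by

$$\bar u=\Lambda(\bar p),\qquad \Lambda(t):=\max(u_a,\min(u_b,-t/\nu)).$$

The function $\Lambda$ is nonincreasing and Lipschitz continuous. Therefore $\bar u\in H^1(\Sigma)$, and (2.1) applies to both $\bar p$ and $\bar y$.

## 3 Discretization and fully discrete approach

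We identify $\mathbb R^2$ with $\mathbb C$. Let $K$ be the infinite sector $0<\varphi<\omega$ with $\omega\in(\pi,2\pi)$, and let $\lambda:=\pi/\omega$.

**Definition 3.1.** Let $b_l=|b_l|e^{i\phi_l}$ with $0=\phi_0<\dots<\phi_n=\omega$ and $\phi_l-\phi_{l-1}\le\pi/2$. Suppose that the triangles $T_l$ with vertices $0,b_{l-1},b_l$ have no obtuse angle and have a common circumradius $R$. Tile each closed sector $K_l:=\{\phi_{l-1}\le\varphi\le\phi_l\}$ by translates of $T_l$ and $-T_l$, with nodes $mb_{l-1}+m'b_l$, $m,m'\in\mathbb N_0$.

The resulting triangulation $\mathcal F$ of $K$ is an *isoradial fan*, and $\mathcal P:=\bigcup_lT_l$ is its *patch*. The fan is *regular* if all $|b_l|$ are equal and $\phi_l=l\delta$ with $\delta=\omega/n$.

Regular fans exist for every $\omega$. The following assumption is in force throughout.

**Assumption 3.2.** The triangulations $\mathcal T_h$ of $\Omega$ are conforming and shape regular, with element diameters comparable to $h$. For each $j\in\mathcal C$ there is an isoradial fan $\mathcal F_j$, independent of $h$, such that in local coordinates the triangles meeting $\{r_j\le2r_0\}$ are those of $h\mathcal F_j$.

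This holds under uniform refinement of any coarse mesh whose triangles at each reentrant corner are non-obtuse and share their circumradius. We denote the scaled patch at $x^{(j)}$ by $\mathcal P_{j,h}$.

Let $V_h$ be the space of continuous piecewise linear functions, with nodal interpolant $I_h$. Let $U_h$ be the space of functions that are constant on each boundary edge, with $L^2(\Sigma)$-projection $Q_h$. For parameters $\gamma_j\in[0,1)$ we define

$$a_h:=a-c_h,\qquad c_h(v,w):=\sum_{j\in\mathcal C}\gamma_j\int_{\mathcal P_{j,h}}\nabla v\cdot\nabla w .$$

The form $a_h$ is symmetric and uniformly coercive on $H^1(\Omega)$. The *standard scheme* is the one with all $\gamma_j=0$. The functions $S_hu,P_hz\in V_h$ are defined by

$$a_h(S_hu,w_h)=(u,w_h)_{L^2(\Sigma)},\qquad a_h(P_hz,w_h)=(z,w_h)_{L^2(\Omega)}\qquad\forall w_h\in V_h,$$

so that $S_h^*z=(P_hz)|_\Sigma$. Let $J_h$ be the functional $J$ with $S_h$ in place of $S$, and let $\bar u_h$ minimize it over $U_h\cap U_{ad}$. The optimality system is

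$$\bar y_h=S_h\bar u_h,\qquad \bar p_h=P_h(\bar y_h-y_d),\qquad \bar u_h=\Lambda(Q_h\bar p_h).\tag{3.1}$$

The postprocessed control is $\tilde u_h:=\Lambda(\bar p_h)$.

To an isoradial fan we attach the numbers

$$\kappa:=\frac{\Gamma(1+\lambda)}{\Gamma(1-\lambda)}\Big(\frac R2\Big)^{2\lambda},\qquad C_\lambda:=\frac{\lambda}{\Gamma(1-\lambda)}\Big(\frac R2\Big)^{\lambda}.\tag{3.2}$$

For a side of $K$ with node spacing $\ell$, that is $\ell=|b_0|$ or $\ell=|b_n|$, we set

$$q(t):=\frac{1-\ell t/R+t^2}{1+\ell t/R+t^2},\qquad \sigma_m:=C_\lambda\int_0^\infty\big(1-q(t)^m\big)\frac{dt}{t^{1+\lambda}},\qquad m\in\mathbb N_0.\tag{3.3}$$

Let $\sigma$ be the piecewise linear function with $\sigma(m\ell)=\sigma_m$, and put

$$D:=\int_0^\infty\big(r^\lambda-\sigma(r)\big)^2\,dr.\tag{3.4}$$

Clearly $D>0$, and Lemma 4.3 will show that $D<\infty$. We write $\kappa_j$ and $D_{j,i}$, $i=1,2$, for the constants of the corner $x^{(j)}$ and its two sides. The side $(j,i)$ is called *inactive* if $u_a<\bar u<u_b$ at all of its points with sufficiently small $r_j>0$.

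**Theorem 3.3.** *Under Assumption 3.2, the standard scheme satisfies*

$$J(\bar u)-J_h(\bar u_h)=\pi\sum_{j\in\mathcal C}\kappa_j\,k_j(\bar y)\,k_j(\bar p)\,h^{2\lambda_j}+O(h^{1+\lambda_0})\tag{3.5}$$

*and*

$$\lim_{h\to0}\frac{\|\bar u-\tilde u_h\|^2_{L^2(\Sigma)}}{h^{1+2\lambda_0}}=\frac1{\nu^2}\sum_{\substack{(j,i)\text{ inactive}\\ \lambda_j=\lambda_0}}k_j(\bar p)^2D_{j,i}.\tag{3.6}$$

In particular, the control error has the exact order $1/2+\lambda_0$ if and only if some corner of largest angle has $k_j(\bar p)\ne0$ and an inactive side.

For a regular fan we have $\ell/R=2\cos(\delta/2)$, and we define

$$\sigma_m^*:=C_\lambda\int_0^\infty\Big(1-\frac{q(t)^m}{1+t^{2\pi/\delta}}\Big)\frac{dt}{t^{1+\lambda}},\qquad \gamma^*:=\frac{1-\cos\delta}{1-\cos\delta\cos\lambda\delta}\cdot\frac{\sigma_0^*}{\sigma_1^*}.\tag{3.7}$$

Since $0<q<1$ and $\cos\delta\ge0$, we have $0<\gamma^*<1$. The *corrected scheme* is the one with $\gamma_j=\gamma_j^*$ for all $j$. Whenever we refer to it, all fans are assumed to be regular.

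Let $\sigma^*$ be piecewise linear with $\sigma^*(m\ell)=\sigma_m^*$ for $m\ge1$ and with $\sigma^*(0)=0$. On the two sides at $x^{(j)}$, for $r_j<2r_0$, we define in local coordinates

$$\hat p_h:=\bar p_h\pm k_{j,h}\,\eta_j\big(r_j^{\lambda_j}-h^{\lambda_j}\sigma^*(r_j/h)\big),\qquad k_{j,h}:=\frac{\bar p_h(hb_0)-\bar p_h(0)}{h^{\lambda_j}\sigma_1^*}.\tag{3.8}$$

The plus sign belongs to the side $\varphi_j=0$. On the rest of $\Sigma$ we put $\hat p_h:=\bar p_h$. This postprocessing requires no further linear system to be solved.

**Theorem 3.4.** *Let Assumption 3.2 hold with regular fans. Then the corrected scheme satisfies*

$$|J(\bar u)-J_h(\bar u_h)|\le ch^{1+\lambda_0},\qquad \|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar u-\Lambda(\hat p_h)\|_{L^2(\Sigma)}\le ch^{3/2}.$$

Both theorems are proved in Section 6.

## 4 Discrete singular functions

In this section we fix one fan and solve the discrete Neumann problem in $K$ explicitly. We write $s:=r^\lambda\cos\lambda\varphi$ and $s^-:=r^{-\lambda}\cos\lambda\varphi$.

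Consider an interior edge $xx'$. The two adjacent triangles are non-obtuse and have the same circumradius, so their angles opposite to the edge have the same value $\alpha_{xx'}$. For a piecewise linear function $v$ and the hat function $N_x$, the cotangent formula reads

$$Av(x):=\int_K\nabla v\cdot\nabla N_x=\sum_{x'\sim x}w_{xx'}\big(v(x)-v(x')\big).$$

Here $w_{xx'}=\cot\alpha_{xx'}$ for interior edges and $w_{xx'}=\frac12\cot\alpha_{xx'}$ for boundary edges.

For $|d|=R$ and $0<|b|\le2R$ define the rational functions

$$\beta_d(\zeta):=\frac{R-d\zeta}{R+d\zeta},\qquad q_b(\zeta):=\frac{1-b\zeta/R+(b/\bar b)\zeta^2}{1+b\zeta/R+(b/\bar b)\zeta^2}.$$

If $b=d+d'$ with $|d|=|d'|=R$, then $dd'=R^2b/\bar b$, and so $q_b=\beta_d\beta_{d'}$. The discrete exponential is

$$E(x,\zeta):=q_{b_{l-1}}(\zeta)^m\,q_{b_l}(\zeta)^{m'}\qquad\text{for }x=mb_{l-1}+m'b_l\in K_l .$$

The first assertion of the next lemma is classical [15, 17]. We include its short proof.

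**Lemma 4.1.** *At interior nodes, $AE(\cdot,\zeta)=0$. At nodes $x\ne0$ on the side $\varphi=\psi$, where $\psi\in\{0,\omega\}$, we have $A\operatorname{Re}E(\cdot,te^{-i\psi})=0$ for all $t>0$.*

*Proof.* In a triangle with circumcenter $o$, each edge satisfies $q_{x'-x}=\beta_{x'-o}/\beta_{x-o}$. Hence $q_{-b}=1/q_b$ and $q_{b_l-b_{l-1}}=q_{b_l}/q_{b_{l-1}}$. It follows that

$$E(x',\zeta)=E(x,\zeta)\,q_{x'-x}(\zeta)\qquad\text{for every edge }xx'.\tag{4.1}$$

Let $x$ be an interior node. Let $x+d$ and $x+d'$ be the circumcenters of the triangles to the right and to the left of the directed edge $xx'$. Since these triangles are non-obtuse,

$$d+d'=x'-x,\qquad d'-d=i\cot\alpha_{xx'}\,(x'-x).$$

A direct calculation gives $(\beta_d\beta_{d'}-1)(d'-d)=(\beta_{d'}-\beta_d)(d+d')$. Therefore

$$i\cot\alpha_{xx'}\,\big(E(x',\zeta)-E(x,\zeta)\big)=E(x,\zeta)\,\big(\beta_{d'}(\zeta)-\beta_d(\zeta)\big).$$

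Summed over the edges at $x$, the right-hand side telescopes to zero.

If $x\neq0$ lies on $\varphi=0$, reflect the triangles at $x$ in the real axis and put $E(\overline{x'},t):=\overline{E(x',t)}$. Relation (4.1) persists, because $q_{\bar b}(t)=\overline{q_b(t)}$. The interior equation for the completed star is $2A\operatorname{Re}E(\cdot,t)(x)=0$. The other side is treated in the same way after a rotation. □

On the ray $L_\psi:=\{te^{-i\psi}:t>0\}$, $0\le\psi\le\omega$, powers are defined by $\zeta^\tau:=t^\tau e^{-i\tau\psi}$. We treat two cases at once:

- the *standard case*, with $W:=1$, $\gamma:=0$ and $\hat\kappa:=\kappa$;
- the *corrected case* on a regular fan, with $W(\zeta):=(1+\zeta^{2\pi/\delta})^{-1}$, $\gamma:=\gamma^*$ and $\hat\kappa:=0$.

We set $F(0):=0$ and, for nodes $x\in K_l\setminus\{0\}$,

$$F(x):=C_\lambda\int_{L_\psi}\big(1-E(x,\zeta)W(\zeta)\big)\,\zeta^{-\lambda-1}\,d\zeta,\qquad \psi\in[\phi_{l-1},\phi_l].\tag{4.2}$$

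Let us check that this does not depend on $\psi$. Put $\vartheta_l:=\arccos(|b_l|/2R)\in[0,\pi/2)$. The poles of $q_{b_l}$ are $e^{-i(\phi_l+\pi\pm\vartheta_l)}$, so $E(x,\cdot)$ has no pole in the closed sector swept out by the admissible rays.

In the corrected case, $W$ has exactly one pole in this sector. It is simple and lies at $e^{-i(l-1/2)\delta}=R/d_l$, where $d_l$ is the circumcenter of $T_l$. Both $q_{b_{l-1}}$ and $q_{b_l}$ contain the factor $\beta_{d_l}$, which vanishes there. The pole is thus cancelled for every $x\neq0$.

In both cases $EW$ is therefore holomorphic and bounded in the sector, and $1-EW=O(|\zeta|)$ at the origin. Cauchy's theorem gives the independence of $\psi$. On the common ray of $K_l$ and $K_{l+1}$ the two definitions agree, as the choice $\psi=\phi_l$ shows.

Let $f$ be the piecewise linear function with nodal values $\operatorname{Re}F$, and let $e:=s-f$. Taking $\psi=0$ and $\psi=\omega$, we see that the traces of $f$ on the two sides are $\pm\sigma$ in the standard case and $\pm\sigma^*$ in the corrected case.

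**Lemma 4.2.** *Every continuous piecewise linear $v$ with bounded support satisfies*

$$\int_K\nabla e\cdot\nabla v+\gamma\int_{\mathcal P}\nabla f\cdot\nabla v=0.\tag{4.3}$$

*Proof.* Since $\int_K\nabla s\cdot\nabla v=0$, we have to show that $Af(x)=\gamma\int_{\mathcal P}\nabla f\cdot\nabla N_x$ at all nodes $x$.

For $x\ne0$, one ray $L_{\phi_l}$ is admissible in (4.2) for $x$ and for all its neighbours other than $0$. If $x\in\partial K$, we take the ray of that side, on which $W(\zeta)\zeta^{-\lambda-1}d\zeta$ is real. Lemma 4.1 gives $Af(x)=0$ for $x\notin\{0,b_0,\dots,b_n\}$. In the standard case (4.2) also holds at $x=0$, so that $Af(b_l)=0$ as well.

In the corrected case, the real part of the right-hand side of (4.2) for $x=0$ and $\psi=\phi_l$ is $\sigma_0^*\cos\lambda\phi_l$, whereas $f(0)=0$. The interior edges at the origin have the weight $\tan(\delta/2)$. Hence, for $0<l<n$,

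$$Af(b_l)=\tan(\delta/2)\,\sigma_0^*\cos\lambda\phi_l=\frac{1-\cos\delta}{\sin\delta}\,\sigma_0^*\cos\lambda\phi_l .$$

On the other hand $f(b_l)=\sigma_1^*\cos\lambda\phi_l$, and the cotangent formula on $\mathcal P$ yields

$$\int_{\mathcal P}\nabla f\cdot\nabla N_{b_l}=\big(\tan(\delta/2)+\cot\delta\,(1-\cos\lambda\delta)\big)f(b_l)=\frac{1-\cos\delta\cos\lambda\delta}{\sin\delta}\,\sigma_1^*\cos\lambda\phi_l .$$

For $l=0$ and $l=n$ both expressions are halved. The equations at the nodes $b_l$ now follow from (3.7).

At the origin it suffices to show that $\sum_lw_{0b_l}f(b_l)=0$. In the corrected case this follows from the symmetry $l\mapsto n-l$. In the standard case we use the classical integral

$$\int_0^\infty\frac{t^{-\lambda}\,dt}{1+2t\cos\vartheta+t^2}=\frac{\pi\sin\lambda\vartheta}{\sin\pi\lambda\,\sin\vartheta}.$$

It gives

$$\tan\vartheta_l\;f(b_l)=2\Gamma(1+\lambda)(R/2)^\lambda\big[\sin\lambda(\phi_l+\vartheta_l)-\sin\lambda(\phi_l-\vartheta_l)\big].\tag{4.4}$$

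The weight $w_{0b_l}$ equals $\tan\vartheta_l$, halved for $l=0,n$. The circumcenter of $T_l$ has the argument $\theta_l:=\phi_{l-1}+\vartheta_{l-1}=\phi_l-\vartheta_l$. The brackets in (4.4) for $0<l<n$ therefore add up to $\sin\lambda\theta_n-\sin\lambda\theta_1$. Since $\lambda\omega=\pi$, the halved brackets for $l=0$ and $l=n$ are $\sin\lambda\theta_1$ and $-\sin\lambda\theta_n$. The total is zero. □

**Lemma 4.3.** *For $r\ge1$,*

$$|e-\hat\kappa s^-|+|\nabla e|\le c\,r^{\lambda-2}.\tag{4.5}$$

*Proof.* Let $x=re^{i\varphi}=mb_{l-1}+m'b_l\ne0$, so that $m+m'$ is comparable to $r$. Choose $\psi=\frac34\phi_{l-1}+\frac14\phi_l$. This ray contains no pole of $W$. For $k\in\{l-1,l\}$ and $\zeta=te^{-i\psi}$ we have

$$q_{b_k}(\zeta)=\frac{Z+Z^{-1}-2\cos\vartheta_k}{Z+Z^{-1}+2\cos\vartheta_k},\qquad Z=te^{i(\phi_k-\psi)},\qquad|\phi_k-\psi|\le\frac{3\pi}8 .$$

It follows that $|q_{b_k}(\zeta)|<1$ and that

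$$E(x,t^{-1}e^{-i\psi})=\overline{E(x,te^{-i\psi})}.\tag{4.6}$$

Since $\log\beta_d$ is odd, $q_{b_k}(\zeta)=\exp(-2b_k\zeta/R)+O(t^3)$. For $t\le1$, both $q_{b_k}(\zeta)$ and this exponential are bounded in modulus by $\exp(-c_0t)$ with some $c_0>0$. Put $X:=2xe^{-i\psi}/R$, so that $\operatorname{Re}X\ge cr$. Replacing the factors of $E$ one at a time, and using $W=1+O(t^4)$, we find $c_1>0$ with

$$|E(x,\zeta)W(\zeta)-\exp(-Xt)|\le c\,r\,t^3\exp(-c_1rt)\qquad(0<t\le1).\tag{4.7}$$

Now $\int_0^\infty(1-\exp(-Xt))\,t^{-\lambda-1}dt=\Gamma(1-\lambda)X^\lambda/\lambda$. Consequently

$$F(x)=r^\lambda e^{i\lambda\varphi}-C_\lambda e^{i\lambda\psi}\int_1^\infty E(x,\zeta)W(\zeta)\,t^{-\lambda-1}dt+O(r^{\lambda-2}).$$

In the remaining integral we substitute $1/t$ for $t$ and use (4.6). In the standard case, (4.7) shows that the integral equals $\Gamma(\lambda)\bar X^{-\lambda}+O(r^{-\lambda-2})$. In the corrected case $|W(\zeta)|\le ct^{-4}$ for $t\geq1$, and the integral is $O(r^{-\lambda-4})$. In both cases,

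$$F(x)=\big(r^\lambda-\hat\kappa r^{-\lambda}\big)e^{i\lambda\varphi}+O(r^{\lambda-2}).$$

The second derivatives of $s-\hat\kappa s^-$ are $O(r^{\lambda-2})$, and the mesh has finitely many triangles up to congruence. Hence $e-\hat\kappa s^-$ and its gradient are $O(r^{\lambda-2})$. Finally, $|\nabla s^-|\le r^{\lambda-2}$ for $r\ge1$, because $\lambda>1/2$. □

**Lemma 4.4.** *We have $\|\nabla e\|^2_{L^2(K)}-\gamma\|\nabla f\|^2_{L^2(\mathcal P)}=\pi\hat\kappa$.*

*Proof.* Let $\chi:=\eta(r/\varrho)$ with $\varrho$ large, and let $I$ be the nodal interpolant on $\mathcal F$. We use $\int_K\nabla s\cdot\nabla(\chi e)=0$, test (4.3) with $I(\chi f)$, and integrate by parts, noting that $\partial_n\chi=0$. This gives

$$\int_K\chi|\nabla e|^2-\gamma\int_{\mathcal P}|\nabla f|^2=-\int_Ke\big(\nabla(s+f)\cdot\nabla\chi+f\Delta\chi\big)-\int_K\nabla e\cdot\nabla\big(\chi f-I(\chi f)\big).$$

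Both integrands on the right are supported where $r$ is comparable to $\varrho$. In the last integral both factors are $O(\varrho^{\lambda-2})$, so this integral is $O(\varrho^{2\lambda-2})$. By (4.5), the first integrand equals

$$\big(\hat\kappa s^-+O(\varrho^{\lambda-2})\big)\big(\Delta(\chi s)+O(\varrho^{\lambda-3})\big),$$

where $\Delta(\chi s)=O(\varrho^{\lambda-2})$. As $\varrho\to\infty$, the right-hand side therefore tends to

$$-\hat\kappa\int_Ks^-\Delta(\chi s)=-\hat\kappa\,\frac\omega2\int_0^\infty\big(2\lambda\chi'+(r\chi')'\big)\,dr=\pi\hat\kappa.\qquad\square$$

**Remark 4.5.** The function $\operatorname{Im}F$ vanishes on $\partial K$. With sines in place of cosines, and with test functions vanishing on $\partial K$, Lemmas 4.2 to 4.4 hold for it by the same proofs. The Dirichlet problem in the sector thus has the same constants $\kappa$ and $\gamma^*$.

## 5 Results from the finite element theory

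We return to $\Omega$ and treat both schemes together. Put

$$\varepsilon_h:=\begin{cases}h^{3/2}+h^{2\lambda_0}&\text{for the standard scheme,}\\ h^{3/2}&\text{for the corrected scheme.}\end{cases}$$

In both cases $\varepsilon_h=o(h^{1/2+\lambda_0})$, and in particular $\varepsilon_h\le ch$. In local coordinates at $x^{(j)}$ let $f_{j,h}(x):=h^{\lambda_j}f_j(x/h)$ and $e_{j,h}:=s_j-f_{j,h}$.

By Lemma 4.3, $|e_{j,h}|$ is bounded by $ch^{2\lambda_j}(r_j+h)^{-\lambda_j}$ in the standard case and by $ch^2(r_j+h)^{\lambda_j-2}$ in the corrected case. With norms taken over $\{r_j<3r_0\}$, this gives

$$\|e_{j,h}\|_{L^2(\Omega)}+\|e_{j,h}\|_{L^1(\Sigma)}\le c\varepsilon_h,\qquad \|e_{j,h}\|_{L^2(\Sigma)}\le ch^{1/2+\lambda_j}.\tag{5.1}$$

Moreover,

$$|\nabla e_{j,h}|\le ch\,r_j^{\lambda_j-2}\qquad\text{for }r_j\ge h.\tag{5.2}$$

**Lemma 5.1.** *For all $w_h\in V_h$,*

$$\Big|a(\eta_je_{j,h},w_h)+\gamma_j\int_{\mathcal P_{j,h}}\nabla f_{j,h}\cdot\nabla w_h\Big|\le c\varepsilon_h\|w_h\|_{H^1(\Omega)}.$$

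*Proof.* Test the scaled form of (4.3) with $I_h(\eta_jw_h)$ and integrate by parts, using $\partial_n\eta_j=0$. The expression to be estimated becomes

$$\int_\Omega\nabla e_{j,h}\cdot\nabla\big(\eta_jw_h-I_h(\eta_jw_h)\big)+\int_\Omega e_{j,h}\big(2\nabla\eta_j\cdot\nabla w_h+w_h\Delta\eta_j+\eta_jw_h\big).$$

The first integrand vanishes for $r_j<r_0/2$. Elementwise interpolation gives $\|\nabla(\eta_jw_h-I_h(\eta_jw_h))\|_{L^2(\Omega)}\le ch\|w_h\|_{H^1(\Omega)}$. By (5.2), the first integral is therefore bounded by $ch^2\|w_h\|_{H^1(\Omega)}$. The second is estimated by (5.1). □

For $v$ as in Lemma 2.1(i), let $v_h\in V_h$ solve $a_h(v_h,w_h)=a(v,w_h)$ for all $w_h\in V_h$. We set

$$\mathcal E_hv:=\sum_{j\in\mathcal C}k_j(v)\,\eta_je_{j,h}.$$

**Lemma 5.2.** *The following estimates hold:*

$$\|v-v_h-\mathcal E_hv\|_{H^1(\Omega)}+\sum_{j\in\mathcal C}\|\nabla(v_h-k_j(v)f_{j,h})\|_{L^2(\mathcal P_{j,h})}\le ch[v],\tag{5.3}$$

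$$\|v-v_h-\mathcal E_hv\|_{L^2(\Sigma)}\le c\varepsilon_h[v].\tag{5.4}$$

*Proof.* Let $[v]=1$. The function

$$\tilde v:=v-\mathcal E_hv=v_0+\sum_jk_j(v)\eta_jf_{j,h}$$

is continuous and satisfies $\sum_T|\tilde v|_{H^2(T)}^2\le c$. Indeed, $f_{j,h}$ is linear on each triangle and uniformly bounded in $W^{1,\infty}$ where $\eta_j$ is not constant. Thus $\theta:=\tilde v-I_h\tilde v$ satisfies $\|\theta\|_{H^1(\Omega)}\le ch$.

A constant vector field that is tangential to both sides of a corner vanishes. The resulting Poincaré inequality on the patch, applied to $\nabla v_0$ and scaled, reads

$$\|\nabla v_0\|_{L^2(\mathcal P_{j,h})}\le ch|v_0|_{H^2(\mathcal P_{j,h})}+ch^{1/2}\|\partial_nv_0\|_{L^2(\Sigma\cap\partial\mathcal P_{j,h})}.$$

Since $\partial_nv_0=g$ is bounded, this and the interpolation estimate give

$$\|\nabla I_hv_0\|_{L^2(\mathcal P_{j,h})}\le ch.\tag{5.5}$$

Let $\xi:=I_h\tilde v-v_h$, so that $v-v_h-\mathcal E_hv=\theta+\xi$. On $\mathcal P_{j,h}$ we have $I_h\tilde v=I_hv_0+k_j(v)f_{j,h}$. Lemma 5.1 therefore yields

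$$a_h(\xi,w_h)=-a(\theta,w_h)-c_h(I_hv_0,w_h)+O\big(\varepsilon_h\|w_h\|_{H^1(\Omega)}\big).\tag{5.6}$$

The choice $w_h=\xi$ gives $\|\xi\|_{H^1(\Omega)}\le ch$. Together with (5.5), this proves (5.3).

For (5.4), take $u\in L^2(\Sigma)$ of norm one and put $w:=Su$ and $w_h:=S_hu$. By Lemma 2.1(ii), the interpolation estimates of [8], and the embedding $H^{1/2}(\Omega)\hookrightarrow L^4(\Omega)$,

$$\|w-I_hw\|_{H^1(\Omega)}+\|\nabla w\|_{L^2(\mathcal P_{j,h})}\le ch^{1/2}.$$

Since $a_h(w-w_h,\cdot)=-c_h(w,\cdot)$ on $V_h$, coercivity implies

$$\|w-w_h\|_{H^1(\Omega)}+\|\nabla w_h\|_{L^2(\mathcal P_{j,h})}\le ch^{1/2}.$$

Using (5.6) and (5.5), we conclude that

$$(\theta+\xi,u)_{L^2(\Sigma)}=a(\theta,w)+a_h(\xi,w_h)=a(\theta,w-w_h)-c_h(I_hv_0,w_h)+O(\varepsilon_h)=O(\varepsilon_h).\qquad\square$$

From (5.1) and (5.4) we obtain, for all $z\in L^2(\Omega)$,

$$\|(S^*-S_h^*)z\|_{L^1(\Sigma)}\le c\varepsilon_h\|z\|_{L^2(\Omega)},\qquad \|(S^*-S_h^*)z\|_{L^2(\Sigma)}\le ch\|z\|_{L^2(\Omega)}.\tag{5.7}$$

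**Theorem 5.3.** *Let Assumption 3.2 hold, and let $v,w$ be as in Lemma 2.1(i). Then*

$$a(v,w-w_h)=\pi\sum_{j\in\mathcal C}\hat\kappa_j\,k_j(v)k_j(w)\,h^{2\lambda_j}+O\big(h^{1+\lambda_0}[v][w]\big),$$

*where $\hat\kappa_j=\kappa_j$ for the standard scheme and $\hat\kappa_j=0$ for the corrected scheme on regular fans. In particular, (1.3) holds.*

*Proof.* Let $[v]=[w]=1$. The definition of $w_h$ gives

$$a(v,w-w_h)=a(v-v_h,w-w_h)-c_h(v_h,w_h).$$

The norms $\|\eta_je_{j,h}\|_{H^1(\Omega)}$ and $\|\nabla f_{j,h}\|_{L^2(\mathcal P_{j,h})}$ are $O(h^{\lambda_j})$, and the $\eta_j$ have disjoint supports. By (5.3), the right-hand side equals

$$\sum_{j\in\mathcal C}k_j(v)k_j(w)\Big(\|\eta_je_{j,h}\|^2_{H^1(\Omega)}-\gamma_j\|\nabla f_{j,h}\|^2_{L^2(\mathcal P_{j,h})}\Big)+O(h^{1+\lambda_0}).$$

By (5.1) and (5.2), $\|\eta_je_{j,h}\|^2_{H^1(\Omega)}$ differs by $O(h^2)$ from the Dirichlet integral of $e_{j,h}$ over the infinite sector. Scaling and Lemma 4.4 complete the proof. □

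**Remark 5.4.** No other parameter cancels the leading term. Suppose that there is one reentrant corner, with a regular fan, and that $k(v)\ne0$. For $\gamma\in[0,1)$ the energy defect is

$$a(v,v-v_h)=\min_{w_h\in V_h}\Big(\|v-w_h\|^2_{H^1(\Omega)}-\gamma\|\nabla w_h\|^2_{L^2(\mathcal P_h)}\Big),$$

which is concave in $\gamma$. Theorem 5.3 gives its values at $\gamma=0$ and $\gamma=\gamma^*$. By concavity, its modulus is at least $\big(|1-\gamma/\gamma^*|\,\pi\kappa\,k(v)^2-o(1)\big)h^{2\lambda}$.

## 6 Supercloseness result and proof of Theorems 3.3 and 3.4

The next lemma takes the place of the assumption on the active set made in [1]. It uses a discrete form of the fact that truncation preserves bounded variation of the derivative, compare Savaré [22].

**Lemma 6.1.** *We have $\|Q_h\Lambda(\bar p)-\Lambda(Q_h\bar p)\|_{L^1(\Sigma)}\le ch^{3/2}$.*

*Proof.* Let $g_h:=(I_h\bar p)|_\Sigma$. By (2.1),

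$$\|\bar p-g_h\|_{L^1(\Sigma)}\le c(h^{3/2}+h^{1+\lambda_0})\le ch^{3/2}.$$

Since $Q_h$ and $\Lambda$ are Lipschitz continuous on $L^1(\Sigma)$, it suffices to prove the estimate for $g_h$.

Let $B$ be the sum of the absolute jumps of the arclength derivative $g_h'$. We claim that $B\le ch^{-1/2}$. The singular parts of $\bar p$ contribute $O(h^{\lambda_0-1})$. The derivative of the regular part lies in $H^{1/2}$ on each side, and the slopes of its interpolant are the edge means of this derivative. The difference of the means on adjacent edges $G,G'$ of one side is bounded by a constant times the $H^{1/2}(G\cup G')$-seminorm. By the Cauchy–Schwarz inequality, these differences add up to $O(h^{-1/2})$. At each of the finitely many corners, the slopes themselves are $O(h^{-1/2})$. This proves the claim.

The function $\Lambda$ is a constant plus a linear combination of two functions of the form $(t-t_*)_+$. For each of them, $Q_h(g_h-t_*)_+-(Q_hg_h-t_*)_+$ vanishes on an edge $G$ unless $g_h-t_*$ changes sign inside $G$. On such an edge its $L^1$-norm is at most $|G|^2\,|g_h'|_G|$.

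Follow the boundary from one of these sign changes to the next. On this arc $g_h'$ has mean value zero, so its absolute jumps along the arc add up to at least the modulus of its initial value. Hence the sum of $|g_h'|_G|$ over these edges is at most $B$. The resulting bound is $ch^2B\le ch^{3/2}$. □

**Lemma 6.2 (Supercloseness).** *Let $p^h:=P_h(\bar y-y_d)$. For both schemes,*

$$\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|p^h-\bar p_h\|_{H^1(\Omega)}+\|\bar p-\bar p_h-\mathcal E_h\bar p\|_{L^2(\Sigma)}\le c\varepsilon_h.$$

*Proof.* Let $u^h:=\Lambda(Q_hp^h)\in U_h$. By (3.1) and the monotonicity of $\Lambda$,

$$\big(\bar y-\bar y_h,S_h(u^h-\bar u_h)\big)_{L^2(\Omega)}=\big(Q_hp^h-Q_h\bar p_h,u^h-\bar u_h\big)_{L^2(\Sigma)}\le0.$$

It follows that

$$\|\bar y-\bar y_h\|_{L^2(\Omega)}\le\|\bar y-S_hu^h\|_{L^2(\Omega)}\le\|(S-S_h)u^h\|_{L^2(\Omega)}+\|S(\bar u-u^h)\|_{L^2(\Omega)}.$$

Since $u^h$ is uniformly bounded, the first term is $O(\varepsilon_h)$ by (5.7) and duality. For the second term we write

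$$\bar u-u^h=(\bar u-Q_h\bar u)+\big(Q_h\Lambda(\bar p)-\Lambda(Q_h\bar p)\big)+\big(\Lambda(Q_h\bar p)-\Lambda(Q_hp^h)\big).\tag{6.1}$$

For $z\in L^2(\Omega)$,

$$|(S(\bar u-Q_h\bar u),z)_{L^2(\Omega)}|=|(\bar u-Q_h\bar u,S^*z-Q_hS^*z)_{L^2(\Sigma)}|\le ch^2\|z\|_{L^2(\Omega)}.$$

The other two terms in (6.1) are $O(\varepsilon_h)$ in $L^1(\Sigma)$ by Lemma 6.1 and (5.7), and (2.2) applies to them. This proves the estimate for the state.

The second estimate follows from $p^h-\bar p_h=P_h(\bar y-\bar y_h)$. The third follows from the second and from (5.4) with $v=\bar p$ and $v_h=p^h$. □

*Proof of Theorem 3.3.* We begin with the optimal value, using an argument that covers both schemes. By (5.7), $\|S-S_h\|\le ch$ as operators from $L^2(\Sigma)$ to $L^2(\Omega)$. Hence

$$J(\bar u)-J_h(\bar u)=(\bar y-y_d,\bar y-S_h\bar u)_{L^2(\Omega)}+O(h^2)=a(\bar p,\bar y-S_h\bar u)+O(h^2).\tag{6.2}$$

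Moreover, the gradient of $J_h$ at $\bar u$ is $\bar p+\nu\bar u+\rho_h$ with $\|\rho_h\|_{L^2(\Sigma)}\le ch$. Thus

$$J_h(u)-J_h(\bar u)=(\bar p+\nu\bar u+\rho_h,u-\bar u)_{L^2(\Sigma)}+\frac12\|S_h(u-\bar u)\|_{L^2(\Omega)}^2+\frac\nu2\|u-\bar u\|_{L^2(\Sigma)}^2 .$$

By (2.3) and Young's inequality, this is at least $-ch^2$ for every $u\in U_{ad}$. For $u=Q_h\bar u$ it is at most $ch^2$, by the orthogonality of $Q_h$ and because $\bar p,\bar u\in H^1(\Sigma)$. Therefore

$$J_h(\bar u)-ch^2\le\min_{U_{ad}}J_h\le J_h(\bar u_h)\le J_h(\bar u)+ch^2.\tag{6.3}$$

Now (3.5) follows from (6.2), (6.3) and Theorem 5.3.

We turn to (3.6). By Lemma 6.2, $\tilde u_h$ differs from $\Lambda(\bar p-\mathcal E_h\bar p)$ by $o(h^{1/2+\lambda_0})$ in $L^2(\Sigma)$. The difference $\Lambda(\bar p)-\Lambda(\bar p-\mathcal E_h\bar p)$ is supported on the sides at the reentrant corners.

Fix such a side, write $\lambda=\lambda_j$ and $k=k_j(\bar p)$, and substitute $r_j=h\tau$. The contribution of this side to the squared norm is

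$$h^{1+2\lambda}\int_0^{2r_0/h}d_h(\tau)^2\,d\tau,\qquad d_h(\tau):=h^{-\lambda}\big(\Lambda(\bar p)-\Lambda(\bar p-\mathcal E_h\bar p)\big)\big|_{r_j=h\tau}.$$

We have $|d_h(\tau)|\le\nu^{-1}|k|\,|\tau^\lambda-\sigma(\tau)|$, and this bound is square integrable. Corners with $\lambda>\lambda_0$ or $k=0$ therefore do not contribute to the limit.

Let $k\ne0$ and fix $\tau>0$. The regular part of $\bar p$ is Hölder continuous with every exponent below one. The two arguments of $\Lambda$ are therefore

$$\bar p(x^{(j)})+h^\lambda\big(\pm k\tau^\lambda+o(1)\big)\qquad\text{and}\qquad\bar p(x^{(j)})+h^\lambda\big(\pm k\sigma(\tau)+o(1)\big).$$

Since $\sigma(\tau)>0$, both approach $\bar p(x^{(j)})$ from the same side. On that one-sided neighbourhood $\Lambda$ is affine. Its slope is $-1/\nu$ if the side of the polygon is inactive, and zero otherwise. Dominated convergence gives (3.6). □

*Proof of Theorem 3.4.* The estimate for the optimal value follows from (6.2), (6.3) and Theorem 5.3. The estimate for the state is part of Lemma 6.2.

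By (5.3) and Lemma 6.2,

$$\|\nabla(\bar p_h-k_j(\bar p)f_{j,h})\|_{L^2(\mathcal P_{j,h})}\le ch.$$

For a linear function on a shape regular triangle, the difference of two nodal values is bounded by a constant times the $L^2$-norm of the gradient. Since $f_{j,h}(hb_0)-f_{j,h}(0)=h^{\lambda_j}\sigma_1^*$, we get $|k_{j,h}-k_j(\bar p)|\le ch^{1-\lambda_j}$.

Definition (3.8) says that $\hat p_h=\bar p_h+\sum_jk_{j,h}\eta_je_{j,h}$ on $\Sigma$. Lemma 6.2 and (5.1) give

$$\|\bar p-\hat p_h\|_{L^2(\Sigma)}\le ch^{3/2}+c\sum_{j\in\mathcal C}h^{1-\lambda_j}h^{1/2+\lambda_j}\le ch^{3/2}.$$

The Lipschitz continuity of $\Lambda$ finishes the proof. □

## 7 Variational approach

Let $u_h^*$ minimize $J_h$ over all of $U_{ad}$, as in [11]. With $y_h^*:=S_hu_h^*$ and $p_h^*:=P_h(y_h^*-y_d)$, we have $u_h^*=\Lambda(p_h^*)$.

**Theorem 7.1.** *Under their respective assumptions, Theorems 3.3 and 3.4 remain valid when $\bar u_h$ and $\tilde u_h$ are replaced by $u_h^*$, and $\bar y_h,\bar p_h$ by $y_h^*,p_h^*$.*

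*Proof.* Repeat the proof of Lemma 6.2 with the identity in place of $Q_h$. The first two terms in (6.1) then vanish. The bounds (6.3) already include $J_h(u_h^*)$. The remaining arguments use the discrete solution only through Lemma 6.2. □

The two approaches thus have the same leading constants in (3.5) and (3.6).

## 8 Numerical example and concluding remarks

Let $\omega=3\pi/2$, and consider a square grid of width $h$ whose squares are cut into two triangles. Then $\lambda=2/3$, $\ell=1$ and $R=1/\sqrt2$.

Exchanging the diagonal of a square changes neither the nodes nor the operator $A$. For the standard scheme, the proofs from Lemma 4.2 on use the mesh only through these and through shape regularity. Theorem 3.3 therefore holds for any choice of diagonals. From (3.2) and (3.3) we obtain

$$\kappa=\frac{\Gamma(5/3)}{4\,\Gamma(1/3)}\approx0.08424,\qquad \sigma_1=\Gamma(5/3),\qquad \sigma_2=\Big(4-\frac4{\sqrt3}\Big)\Gamma(5/3).$$

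A numerical evaluation of (3.4) gives $D\approx0.0517$.

For the regular fan with $\delta=\pi/2$ we have $q(t)/(1+t^4)=(1+\sqrt2\,t+t^2)^{-2}$. The substitution $t=\tau^3$ makes the integrands in (3.7) rational, and

$$\frac{\sigma_0^*}{C_\lambda}=\frac\pi2,\qquad \frac{\sigma_1^*}{C_\lambda}=\pi\Big(1+\frac8{3\sqrt3}\Big),\qquad \gamma^*=\frac{3\sqrt3}{16+6\sqrt3}\approx0.19688 .$$

The example in [1, Section 7] has $\nu=1$ and $k(\bar p)=1$, and both sides at the corner are inactive. It contains additional boundary data and is thus a slight variant of (1.1), so we use it only as an illustration. Formula (3.6) predicts

$$h^{-7/6}\|\bar u-\tilde u_h\|_{L^2(\Sigma)}\to\sqrt{2D}\approx0.322 .$$

Table 1 shows the errors reported in the preprint version of [1] for the five finest ungraded meshes. The mesh widths are inferred from the numbers of unknowns. No new finite element computation was made.

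| nodes | $h$ | error in [1] | error$/h^{7/6}$ |
|---|---|---|---|
| 3201 | 1/32 | 5.00e-03 | 0.285 |
| 12545 | 1/64 | 2.29e-03 | 0.293 |
| 49665 | 1/128 | 1.04e-03 | 0.299 |
| 197633 | 1/256 | 4.72e-04 | 0.304 |
| 788481 | 1/512 | 2.13e-04 | 0.308 |

Table 1: Scaled errors of the postprocessed control for $\omega=3\pi/2$.

A slow approach to the limit is to be expected. A bounded domain cuts off the integral (3.4) at $r\sim1/h$, and the missing tail is of order $h^{1/3}$. Extrapolating the squared ratios for $h=1/64$ and $h=1/512$ linearly in $h^{1/3}$ gives the limit $0.323$ for the ratio. This extrapolation is heuristic, but it agrees with the prediction to the accuracy of the printed data.

The common circumradius is what makes the sum in Lemma 4.1 telescope. We have no corresponding formulas for fans with different circumradii or for graded meshes. Theorem 3.4 concerns desired states in $L^2(\Omega)$. Reaching the nearly quadratic order of [2] for smoother data would in general require treating further singular functions, including those of convex corners with angles above $2\pi/3$. This has not been done here.

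## References

[1] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates for Neumann boundary control problems on graded meshes. *Comput. Optim. Appl.*, 52:3–28, 2012. Preprint SPP1253-097, 2010.

[2] Th. Apel, J. Pfefferer, and A. Rösch. Finite element error estimates on the boundary with application to optimal control. *Math. Comp.*, 84:33–70, 2015.

[3] H. Blum and R. Rannacher. Extrapolation techniques for reducing the pollution effect of reentrant corners in the finite element method. *Numer. Math.*, 52:539–564, 1988.

[4] A. I. Bobenko, C. Mercat, and Yu. B. Suris. Linear and nonlinear theories of discrete analytic functions. Integrable structure and isomonodromic Green's function. *J. Reine Angew. Math.*, 583:117–161, 2005.

[5] E. Casas, M. Mateos, and F. Tröltzsch. Error estimates for the numerical approximation of boundary semilinear elliptic control problems. *Comput. Optim. Appl.*, 31:193–219, 2005.

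[6] J. Dubédat. Dimers and families of Cauchy–Riemann operators I. *J. Amer. Math. Soc.*, 28:1063–1167, 2015.

[7] R. J. Duffin. Potential theory on a rhombic lattice. *J. Combinatorial Theory*, 5:258–272, 1968.

[8] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

[9] H. Egger, U. Rüde, and B. Wohlmuth. Energy-corrected finite element methods for corner singularities. *SIAM J. Numer. Anal.*, 52:171–193, 2014.

[10] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[11] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[12] T. Horger, P. Pustejovska, and B. Wohlmuth. Higher order energy-corrected finite element methods. arXiv:1704.05638, 2017.

[13] D. Jerison and C. E. Kenig. The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc.*, 4:203–207, 1981.

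[14] L. John, P. Swierczynski, and B. Wohlmuth. Energy corrected FEM for optimal Dirichlet boundary control problems. *Numer. Math.*, 139:913–938, 2018.

[15] R. Kenyon. The Laplacian and Dirac operators on critical planar graphs. *Invent. Math.*, 150:409–439, 2002.

[16] M. Mateos and A. Rösch. On saturation effects in the Neumann boundary control of elliptic optimal control problems. *Comput. Optim. Appl.*, 49:359–378, 2011.

[17] C. Mercat. Exponentials form a basis of discrete holomorphic functions on a compact. *Bull. Soc. Math. France*, 132:305–326, 2004.

[18] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[19] J. Pfefferer. *Numerical analysis for elliptic Neumann boundary control problems on polygonal domains.* PhD thesis, Universität der Bundeswehr München, 2014.

[20] J. Pfefferer and B. Vexler. Numerical analysis for Neumann optimal control problems on convex polyhedral domains. arXiv:2409.10736, 2024.

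[21] U. Rüde, C. Waluga, and B. Wohlmuth. Nested Newton strategies for energy-corrected finite element methods. *SIAM J. Sci. Comput.*, 36:A1359–A1383, 2014.

[22] G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 27:1055–1074, 1996.

[23] C. Zenger and H. Gietl. Improved difference schemes for the Dirichlet problem of Poisson's equation in the neighbourhood of corners. *Numer. Math.*, 30:315–332, 1978.
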